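# ASYMPTOTIC EQUIVALENCE BY LOCAL KERNELS: THE CRITICAL RANGE FOR POISSONIZED DENSITY ESTIMATION AND GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

A Poisson sample with intensity $nf$ on the unit interval is asymptotically equivalent to white noise with drift $f^{1/2}$, if $f$ lies in a Hölder ball with exponent in $(\frac12,1]$ and is bounded away from zero. We determine how local the Markov kernels behind this equivalence can be. A kernel has range $r$ if its output near any point is computed from the data and the independent auxiliary variables located within distance $r$. In either direction, kernels of range $r_n$ achieve equivalence if and only if $n^{1/2}r_n\to\infty$. Sufficiency follows from a known construction. We prove necessity, for arbitrary overlapping windows and already for a one-parameter family of polynomials. If $f$ is known beforehand up to an error $\gamma_n$ and $r_n\ge1/n$, the critical range is $\min(\gamma_n^2,n^{-1/2})$. The same barrier of $n^{1/2}$ observations per window separates any two regular one-parameter exponential families with equal Fisher information, unless one is an affine image of the other. The main tool is an inequality for Rényi divergences under approximate, finitely dependent simulation. When all windows share unlimited randomness, we prove only that ranges $n^{-3/4-\eta}$, $\eta>0$, are insufficient.

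*Key words and phrases.* Deficiency distance, double localization, finite dependence, Rényi divergence, cluster expansion, variance stabilization.

## 1. Introduction and main result

Nussbaum (1996) proved that density estimation and Gaussian white noise are asymptotically equivalent in Le Cam's sense. His argument localizes twice. The density is confined to a neighborhood of radius $\gamma_n=n^{-1/4}/\log n$. After Poissonization, the sample space is cut into $k_n$ intervals, slightly fewer than $n^{1/2}$, which are treated separately. The explicit maps of Brown, Carter, Low and Zhang (2004) likewise work on intervals containing many more than $n^{1/2}$ observations.

The transformations used in practice are far more local. An example is the root–unroot method of Brown, Cai, Zhang, Zhao and Zhou (2010), which is designed for estimation and takes about $n^{1/4}$ observations per bin. Since both experiments consist of independent pieces, one may ask whether their equivalence is itself a local fact. The question matters whenever access to the data is restricted. If several statisticians each see one window, a local kernel reproduces their joint behavior in the other model from slightly enlarged windows. Ordinary equivalence gives no such guarantee. Hirano and Porter (2023) study finitely many such information sets in locally parametric problems.

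We show that the scale $n^{-1/2}$ in Nussbaum's proof is intrinsic. Fix $\frac12<\alpha\le1$, $M>0$ and $0<\varepsilon<1$. Let $\Sigma$ be the set of densities on $[0,1]$ with $f\ge\varepsilon$ and $|f(s)-f(t)|\le M|s-t|^\alpha$. The two experiments are given by observations

$$N,\quad\text{a Poisson process on }[0,1]\text{ with intensity }nf,\tag{1}$$

$$dy(t)=f^{1/2}(t)\,dt+\tfrac12n^{-1/2}\,dW(t),\qquad t\in[0,1].\tag{2}$$

One of them is the *source*, with laws $P_f$, and the other is the *target*, with laws $Q_f$. All results hold for both assignments.

For an observation $X$ and an interval $I$, let $X_I$ denote the points of $N$ in $I$, or the increments of $y$ within $I$. Let $U=(U_1,U_2,\dots)$ be independent uniform variables, independent of the data, each placed at a fixed point of $[0,1]$. Write $U_I$ for those placed in $I$, and $A^r$ for the closed $r$-neighborhood of a set $A$ in $[0,1]$. A Markov kernel has *range $r$* if it is realized by a map $Y=T(X,U)$ such that

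$$Y_I\text{ is a measurable function of }(X_{I^r},U_{I^r})\quad\text{for every interval }I.\tag{3}$$

No block structure, translation invariance or regularity of $T$ is assumed.

Let $\rho(P,Q)=\int(dP\,dQ)^{1/2}$ be the affinity and $H^2=2(1-\rho)$ the squared Hellinger distance. The variation distance $\sup_A|P(A)-Q(A)|$ lies between $1-\rho$ and $H$. For $\Sigma'\subset\Sigma$ put

$$h_n^2(r,\Sigma')=\inf_K\,\sup_{f\in\Sigma'}H^2(KP_f,Q_f),$$

where the infimum is over kernels of range $r$.

**THEOREM 1.1.** *We have $h_n(r_n,\Sigma)\to0$ if and only if $n^{1/2}r_n\to\infty$. More precisely, for $n^{-1}\le r\le n^{-1/(2\alpha+1)}$,*

$$2\Big(1-\exp\Big\{-\frac{c}{nr^2}\Big\}\Big)\le h_n^2(r,\Sigma)\le\frac{C}{nr^2}.\tag{4}$$

*The lower bound holds for all $n^{-1}\le r\le1$. It remains true if $\Sigma$ is replaced by the family $1+\vartheta(t^2-\frac13)$, $0\le\vartheta\le\vartheta_0$, for any fixed small $\vartheta_0>0$.*

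The upper bound in (4) is contained in Theorem 3 of Brown, Carter, Low and Zhang (2004). Our contribution is the lower bound. If $r_n=o(n^{-1/2})$, then for some density the output is asymptotically singular to the target, and additional smoothness does not help. Note that the usual bandwidth $n^{-1/(2\alpha+1)}$ exceeds the critical range in order exactly when $\alpha>\frac12$.

The phenomenon is not special to (1) and (2). Let $\Theta$ be a nondegenerate compact interval. Call a nondegenerate exponential family

$$p_\vartheta(dx)=\exp\{\theta(\vartheta)x-\psi(\theta(\vartheta))\}\,\mu(dx),\qquad\vartheta\in\Theta,$$

on $\mathbb R$ *standardized* if $\theta$ is a smooth increasing map into the interior of the natural parameter space and the Fisher information for $\vartheta$ equals 1. Place i.i.d. observations, and one auxiliary uniform variable each, at the $n=m^d$ sites of $\{1,\dots,m\}^d$. A kernel has range $\ell$ if each output uses only the sites within maximum-norm distance $\ell$.

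**THEOREM 1.2.** *Let $(p_\vartheta)$ and $(q_\vartheta)$ be standardized families, and suppose that no affine map carries $p_\vartheta$ into $q_\vartheta$ for all $\vartheta$. Then, for integers $1\le\ell\le m$ and $k=\ell^d$,*

$$2\big(1-e^{-cn/k^2}\big)\le\inf_K\,\sup_{\vartheta\in\Theta}H^2(Kp_\vartheta^{\otimes n},q_\vartheta^{\otimes n})\le Cn/k^2,$$

*where the infimum is over kernels of range $\ell$.*

Thus all standardized families are equivalent when $k/n^{1/2}\to\infty$, and no two essentially different ones are equivalent when $k=O(n^{1/2})$. Since the lower bound uses only constant parameters, it applies to the nonparametric generalized linear models of Grama and Nussbaum (1998). The obstruction is the skewness of the score, that is, the cubic tensor of information geometry [Amari (1985)].

Lower bounds for unrestricted kernels were obtained by Brown and Zhang (1998) and by Ray and Schmidt-Hieber (2018). The latter authors find the order $n^{-(2\alpha-1)/(2\alpha+1)}$ for the squared deficiency, which is the order of (4) at the largest $r$. These proofs compare Bayes risks over large families of rough densities. Our bound (4) uses two smooth densities which are easy to tell apart, so their unrestricted deficiency is negligible. For kernels acting on disjoint blocks one could multiply one-dimensional bounds. This fails under (3), because every output window is computed from a larger and more informative input window.

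We use Rényi divergences instead. They are known to govern *exact* comparison of large samples [Mu, Pomatto, Strack and Tamuz (2021)], but they are not continuous in the variation distance. We show that finite dependence restores enough continuity. There is an analogy with ergodic theory, where restrictions on the coding length of an exact isomorphism produce invariants beyond entropy [Parry (1979), Schmidt (1984)].

Two restrictions should be kept in mind. The upper bounds for densities concern the Poisson sample (1); for fixed sample size see Remark 2.5. Also, the randomization in (3) is local. A global message of limited length is covered by Theorem 3.1, but we have not determined the critical range under unlimited common randomness.

Sections 2 and 3 present the results and the main steps, and Sections 4–8 supply the remaining proofs. The letters $c$ and $C$ denote positive constants which may depend on the fixed model, but not on $n$, the range or the radius of a neighborhood.

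## 2. The doubly local approximation

Suppose that the kernel may depend on a center $f_0\in\Sigma$, and that the parameter space is

$$\Sigma(f_0,\gamma)=\{f\in\Sigma:\ \|f/f_0-1\|_\infty\le\gamma\},\qquad0<\gamma\le\infty.$$

The cost of the two localizations is described by

$$\Gamma=\Gamma(n,r,\gamma)=\min\Big(\frac{\gamma^2}{r},\ \frac1{nr^2}\Big).$$

**THEOREM 2.1.** *For $n^{-1}\le r\le1$ and $0<\gamma\le\infty$,*

$$2(1-e^{-c\Gamma})\le\sup_{f_0\in\Sigma}h_n^2(r,\Sigma(f_0,\gamma))\le C(\Gamma+r^{2\alpha-1}+nr^{4\alpha}).\tag{5}$$

*The right side is at most $C\Gamma$ if $r^\alpha\le\min(\gamma,(nr)^{-1/2})$. For sequences $\gamma_n$ and $r_n\in[n^{-1},1]$, the middle term tends to zero if and only if*

$$r_n/\min(\gamma_n^2,n^{-1/2})\to\infty.$$

Nussbaum's estimate for the squared error of the Gaussian approximation on $k_n=1/r$ intervals is $k_n\gamma_n^2\log^3n$. Theorem 2.1 shows that the product $k_n\gamma_n^2$ is unavoidable at his scales. It also shows that prior knowledge of $f$ reduces the order of the critical range only when its accuracy is $o(n^{-1/4})$.

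The lower bound rests on a general inequality. A law $R$ of $(Y_1,\dots,Y_B)$ has a given *dependency graph* on $\{1,\dots,B\}$ if the subvectors $Y_S$ and $Y_{S'}$ are independent whenever $S$ and $S'$ are disjoint and not joined by an edge. For mutually absolutely continuous laws and $\sigma>1$, let

$$D_\sigma(P_1\|P_0)=\frac1{\sigma-1}\log\int(dP_1/dP_0)^\sigma\,dP_0.$$

**THEOREM 2.2.** *For every integer $\nu\ge1$ there are $a,C>0$ with the following property. Let $(P_0,P_1)$ and $(Q_{0,b},Q_{1,b})$, $b=1,\dots,B$, be pairs of mutually absolutely continuous laws, and put $Q_i=\bigotimes_bQ_{i,b}$. Let $\sigma\ge2$, and suppose that $z_b=\sigma\log(dQ_{1,b}/dQ_{0,b})$ satisfies*

$$\int\exp(|z_b|/a)\,dQ_{i,b}\le2\qquad\text{for all }b\text{ and }i=0,1.\tag{6}$$

*Let $K$ be a Markov kernel such that, for $i=0,1$, the law $KP_i$ has a dependency graph of degree at most $\nu$ and $\rho(KP_i,Q_i)\ge e^{-\kappa}$. Then*

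$$D_\sigma(Q_1\|Q_0)\le D_\sigma(P_1\|P_0)+C(B\kappa)^{1/2}.\tag{7}$$

For $\kappa=0$ this is the data processing inequality. The divergences in (1) and (2) agree to second order in $\log(f_1/f_0)$ and differ by a cubic term, which can have either sign. Inserting that term into (7) gives the next result.

**PROPOSITION 2.3.** *For every $\beta>0$ there is a $c>0$ such that the following holds. Let $n^{-1}\le r\le1$ and $0<\delta\le c(nr)^{-1/2}$. Let $f_0,f_1\in\Sigma$ and $g=\log(f_1/f_0)$. Suppose that a closed set $A$ satisfies*

$$|g|\le\delta\ \text{ on }A,\qquad g=0\ \text{ on }A^{4r}\setminus A,\qquad\Big|\int_Af_0g^3\Big|\ge\beta\delta^3.$$

*Then every kernel $K$ of range $r$ satisfies*

$$\min_{i=0,1}\rho(KP_{f_i},Q_{f_i})\le\exp(-c\delta^2/r).$$

For the upper bound we change the first step of the construction of Brown, Carter, Low and Zhang (2004), so that it takes advantage of the center.

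**PROPOSITION 2.4.** *For $n^{-1}\le r\le1$, $f_0\in\Sigma$ and $0<\gamma\le\infty$, there is a kernel $K$ of range $r$ with*

$$\sup_{f\in\Sigma(f_0,\gamma)}H^2(KP_f,Q_f)\le C(\Gamma+r^{2\alpha-1}+nr^{4\alpha}).$$

**PROOF OF THEOREMS 2.1 AND 1.1.** Take $f_0=1$ and

$$f_1(t)=1+\delta(t^2-\tfrac13),\qquad\delta=c_0\min(\gamma,(nr)^{-1/2}).$$

If $c_0$ is small, then $f_1\in\Sigma(f_0,\gamma)$, $|\log f_1|\le\delta$, and

$$\int_0^1(\log f_1)^3=\tfrac{16}{945}\delta^3+O(\delta^4)\ge\delta^3/100.$$

Since $\delta^2/r=c_0^2\Gamma$, Proposition 2.3 with $A=[0,1]$ gives the lower bound in (5). The upper bound is Proposition 2.4. If $r^\alpha\le\min(\gamma,(nr)^{-1/2})$, then $nr^{4\alpha}\le r^{2\alpha-1}\le\Gamma$.

The condition on $r_n$ in Theorem 2.1 says that $\Gamma\to0$, so it is necessary. For sufficiency use the range $\min(r_n,n^{-1/(2\alpha+1)})$, for which all three terms on the right of (5) tend to zero.

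Theorem 1.1 is the case $\gamma=\infty$, with $c_0\le\vartheta_0$ for the last assertion. Ranges below $1/n$ are covered because $h_n$ is nonincreasing in $r$. □

**REMARK 2.5.** The point process of $n$ i.i.d. observations is $N$ conditioned on an event of probability at least $(en^{1/2})^{-1}$. Its law is therefore at most $en^{1/2}$ times that of $N$. For kernels satisfying (3) on all finite configurations, the affinity bounds in Proposition 2.3 and Theorem 3.1 carry over to fixed sample size with an extra factor $2n^{1/4}$. In particular, equivalence fails for $r_n\le c(n\log n)^{-1/2}$.

## 3. Local kernels with global information

Nussbaum passes from local to global results by a preliminary estimator with finitely many values. This suggests a wider class of kernels. Let $T_1,\dots,T_L$ be maps of range $r$. Let $J\in\{1,\dots,L\}$ be an arbitrary, possibly randomized, function of all of $(X,U)$. We call the kernel with output $T_J(X,U)$ a *kernel of range $r$ with $L$ messages*. The message may contain a preliminary estimate, a random shift of the bins, or any other global correction.

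**THEOREM 3.1.** *There is a $c>0$ such that the following holds for all large $n$ and $n^{-1}\le r\le n^{-1/2}$. Put*

$$\Gamma^*=\min\{r^{-1/(2\alpha+1)},\ (nr^2)^{-1}\}.$$

*If $K$ has range $r$ with $L\le\exp(c\Gamma^*)$ messages, then $\rho(KP_f,Q_f)\le\exp(-c\Gamma^*)$ for some $f\in\Sigma$.*

Hence a polynomial reduction of the range below $n^{-1/2}$ requires a polynomial number of bits of global information.

**PROOF.** Put $m=\lceil r^{-1/(2\alpha+1)}\rceil$ and $\delta=c_0(r\Gamma^*)^{1/2}$. Fix a Lipschitz function $\varphi$ supported in $[\frac14,\frac34]$, with $|\varphi|\le\frac12$, $\int\varphi=0$ and $\int\varphi^3\ne0$. Define

$$f_\omega(t)=1+\delta\sum_{i=1}^m\omega_i\,\varphi(mt-i+1),\qquad\omega\in\{0,1\}^m.$$

We have $\delta\le c_0(nr)^{-1/2}$ and $\delta m^\alpha\le2c_0$, so $f_\omega\in\Sigma$ for small $c_0$. By the Varshamov–Gilbert bound there is a set $\Omega$ of at least $e^{m/8}$ vectors with mutual Hamming distances at least $m/4$.

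Any two distinct elements of $\Omega$ can be labeled $\omega,\omega'$ so that $\omega_i=0$ and $\omega_i'=1$ for at least $m/8$ indices $i$. Let $A$ be the union of the intervals $[(i-\frac34)/m,(i-\frac14)/m]$ over these indices. For large $n$ we have $4r<1/(2m)$. Thus, for small $c_0$, Proposition 2.3 applies to $(f_\omega,f_{\omega'})$ with $\beta=|\int\varphi^3|/16$.

Let $K_j$ be the kernel of $T_j$. We have shown that, for some $c_1>0$ and each $j$, at most one $\omega\in\Omega$ satisfies

$$\rho(K_jP_{f_\omega},Q_{f_\omega})>e^{-c_1\Gamma^*}.$$

Take $c=\min(c_1/2,1/9)$. Since $m\ge\Gamma^*$, we have $L<|\Omega|$. So some $f=f_\omega$ satisfies this inequality for no $j$. Finally, $KP_f\le\sum_jK_jP_f$ as measures, whence

$$\rho(KP_f,Q_f)\le\sum_j\rho(K_jP_f,Q_f)\le Le^{-c_1\Gamma^*}\le e^{-c\Gamma^*}.\qquad\square$$

If the message is independent of the data, a polynomial obstruction remains even when its length is unlimited. A kernel has *range $r$ with common randomness* if its output is $T_V(X,U)$, where $V$ is any random element independent of $(X,U)$ and every $T_v$ has range $r$.

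**PROPOSITION 3.2.** *Let $\eta>0$. If $K_n$ has range $r_n\le n^{-3/4-\eta}$ with common randomness, then*

$$\liminf_{n\to\infty}\ \sup_{f\in\Sigma}\ \sup_A|K_nP_f(A)-Q_f(A)|\ge\tfrac12.$$

For such kernels, the ranges between $n^{-3/4}$ and $n^{-1/2}$ remain open.

## 4. Finite dependence and exponential moments

In the two lemmas of this section, $Q=\bigotimes_{b=1}^BQ_b$ is a product law, $R$ has a dependency graph of degree at most $\nu$, and $\rho(R,Q)\ge e^{-\kappa}$. For a set $S$ of vertices, $H_S$ is the Hellinger distance between the marginals of $R$ and $Q$ on $S$. We write $S^+$ for $S$ together with its neighbors.

Let $\mathscr C_m$ be the family of connected sets of $m$ vertices. A given vertex belongs to at most $\nu^{2m}$ of them, since each is covered by a walk of length $2(m-1)$ starting at that vertex.

**LEMMA 4.1.** *For every $m\ge1$,*

$$\sum_{S\in\mathscr C_m}H_S\le\nu^{2m}\{2m(\nu+1)B\kappa\}^{1/2}.$$

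**PROOF.** For $S\in\mathscr C_m$, the set $S^+$ meets at most $m(\nu+1)\nu^{2m}$ members of $\mathscr C_m$, including $S$. Greedy coloring therefore splits $\mathscr C_m$ into at most that many classes, each consisting of disjoint sets with no edges between them.

Within a class, the vectors $Y_S$ are mutually independent under both $R$ and $Q$. Passing to marginals does not decrease the affinity, so $e^{-\kappa}\le\prod(1-H_S^2/2)$, the product being over the class. Hence $\sum H_S^2\le2\kappa$ in each class. Now use $|\mathscr C_m|\le B\nu^{2m}$ and the Cauchy–Schwarz inequality. □

The next lemma passes from these marginals to an exponential moment of the whole vector. Its proof uses the inductive form of the cluster expansion due to Dobrushin (1996); see also Scott and Sokal (2005). Put $p=2(\nu+1)$.

**LEMMA 4.2.** *There are $\eta,C>0$, depending only on $\nu$, with the following property. If the functions $u_b=u_b(Y_b)$ satisfy*

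$$E_Qu_b=0,\qquad\|u_b\|_{L_p(Q)}\le\eta,\qquad\|u_b\|_{L_p(R)}\le\eta,$$

*then $E_R\prod_b(1+u_b)$ is positive and*

$$\Big|\log E_R\prod_b(1+u_b)\Big|\le C(B\kappa)^{1/2}.$$

**PROOF.** Write $u_S=\prod_{b\in S}u_b$ and $w(S)=E_Ru_S$. Color the graph properly with $\nu+1$ colors. Variables of one color are independent, so Hölder's inequality across the colors gives $\|u_S\|_2\le\eta^{|S|}$ under both laws.

For nonempty $S$ we have $E_Qu_S=0$. Factor the difference of the marginal densities on $S$ into the difference and the sum of their square roots. The Cauchy–Schwarz inequality then yields

$$|w(S)|\le\eta^{|S|}\min(1,2H_S).\tag{8}$$

Define

$$e_b=\sum_{S\ni b,\ S\text{ connected}}2^{(\nu+1)|S|}\,|w(S)|.$$

Choose $\eta$ so that $2^{\nu+1}\nu^2\eta\le\frac13$. Then (8) gives $e_b\le\frac12$.

For a set $V$ of vertices put

$$Z(V)=E_R\prod_{b\in V}(1+u_b)=\sum_{S\subset V}w(S),\qquad Z(\varnothing)=1.$$

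In each term containing a given $b\in V$, split off the connected component of $b$. It is independent of the remaining factors, so

$$Z(V)=Z(V\setminus\{b\})+\sum_{b\in S\subset V,\ S\text{ connected}}w(S)\,Z(V\setminus S^+).\tag{9}$$

We claim that $Z(V)>0$ and

$$\Big|\frac{Z(V)}{Z(V\setminus\{b\})}-1\Big|\le e_b\qquad\text{for all }b\in V.\tag{10}$$

Suppose that this is known for all smaller sets. Then deleting a vertex from a subset of $V\setminus\{b\}$ multiplies $Z$ by at most 2. Hence

$$Z(V\setminus S^+)\le2^{(\nu+1)|S|}Z(V\setminus\{b\}),$$

and (9) gives (10) and positivity.

Deleting all vertices in turn, and using (8) and Lemma 4.1, we obtain

$$|\log Z(\{1,\dots,B\})|\le2\sum_be_b\le4\sum_{m\ge1}m(2^{\nu+1}\eta)^m\sum_{S\in\mathscr C_m}H_S\le C(B\kappa)^{1/2}.\qquad\square$$

**PROOF OF THEOREM 2.2.** Put $R_i=KP_i$, $s_0=1$ and $s_1=1-1/\sigma\in[\frac12,1)$. For any real function $F$ of the output, Hölder's inequality under the joint law of input and output gives

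$$E_{R_1}e^{s_1F}\le\{E_{P_0}(dP_1/dP_0)^\sigma\}^{1/\sigma}\,(E_{R_0}e^F)^{s_1}.$$

Therefore, whenever the two expectations on the left below are finite,

$$s_1^{-1}\log E_{R_1}e^{s_1F}-\log E_{R_0}e^F\le D_\sigma(P_1\|P_0).\tag{11}$$

With $Q_i$ in place of $R_i$ and $F=\sum z_b$, the left side equals $D_\sigma(Q_1\|Q_0)$. This is the variational formula of Atar, Chowdhary and Dupuis (2015). It suffices to find one function $F$ for which

$$\Big|\log E_{R_i}e^{s_iF}-\sum_b\log E_{Q_i}e^{s_iz_b}\Big|\le C(B\kappa)^{1/2},\qquad i=0,1.\tag{12}$$

We truncate each $z_b$ at a level adapted to the accuracy of the kernel at $b$. Let $d_b$ be the larger of the Hellinger distances between the $b$th marginals of $R_i$ and $Q_i$, $i=0,1$. Lemma 4.1 with $m=1$ gives

$$\sum_bd_b\le C(B\kappa)^{1/2}.\tag{13}$$

Put $t_b=p^{-1}\log(1/d_b)$ if $d_b\le a^p$, and $t_b=0$ otherwise. Let $\bar z_b$ be $z_b$ clipped to $[-t_b,t_b]$, and define

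$$F=\sum_b\bar z_b,\qquad m_{i,b}=E_{Q_i}e^{s_i\bar z_b},\qquad u_{i,b}=e^{s_i\bar z_b}/m_{i,b}-1.$$

Assume $a\le1/(2p)$. In the next two displays, $C_p$ depends only on $p$. Both $|e^{s_iz_b}-1|$ and $|e^{s_i\bar z_b}-1|$ are at most $|z_b|e^{|z_b|}$. By (6), under $Q_i$,

$$\big\||z_b|e^{|z_b|}\big\|_p\le\|z_b\|_{2p}\,\|e^{|z_b|}\|_{2p}\le C_pa.$$

For small $a$ it follows that $m_{i,b}$ and $E_{Q_i}e^{s_iz_b}$ are at least $\frac12$, and that $\|u_{i,b}\|_{L_p(Q_i)}\le C_pa$.

We need the same norm bound under $R_i$. If $d_b>a^p$, then $u_{i,b}=0$. If $d_b=0$, the marginals agree. In the remaining case $|u_{i,b}|\le2e^{t_b}$. Applying $x\le2x'+2(\sqrt x-\sqrt{x'})^2$ to the two marginal densities gives

$$E_{R_i}|u_{i,b}|^p\le2E_{Q_i}|u_{i,b}|^p+2^{p+1}e^{pt_b}d_b^2\le(C_pa)^p,$$

because $e^{pt_b}d_b^2=d_b\le a^p$. Now fix $a$ so small that Lemma 4.2 applies. It yields

$$\Big|\log E_{R_i}e^{s_iF}-\sum_b\log m_{i,b}\Big|\le C(B\kappa)^{1/2}.\tag{14}$$

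Finally, by (6) and the choice of $t_b$,

$$|E_{Q_i}e^{s_iz_b}-m_{i,b}|\le E_{Q_i}\big[e^{|z_b|};\,|z_b|>t_b\big]\le2e^{-pt_b}\le2a^{-p}d_b.$$

The corresponding logarithms differ by at most $4a^{-p}d_b$. Together with (13) and (14), this proves (12). □

## 5. Likelihood ratios on small intervals

**PROOF OF PROPOSITION 2.3.** Cut $[0,1]$ into consecutive intervals of length $3r$, the last possibly shorter. Keep those which meet $A$, and call them $I_1,\dots,I_B$. Then $B\le2/r$.

Restrict the target to these intervals and the source to the union of the sets $I_b^r$. By (3), $K$ induces a kernel between the restricted experiments, and the affinities do not decrease. Nonadjacent intervals have disjoint $r$-neighborhoods. Hence the output has a dependency graph of degree at most 2 under each $f_i$. Both restrictions contain $A$ and lie in $A^{4r}$, so all likelihood ratios involve only $A$.

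Let $\tau\in(0,1)$ be a small constant, and put

$$\sigma=\frac{\tau}{\delta(nr)^{1/2}}.$$

We require $\delta\le\frac12\tau(nr)^{-1/2}$. Then $\sigma\ge2$ and $\sigma\delta\le\tau$. Recall that all densities in $\Sigma$ are bounded by $1+M$.

We first verify (6). For the Poisson target,

$$z_b=\sigma\Big\{\int_{I_b}g\,dN-n\int_{I_b}(f_1-f_0)\Big\}.$$

On $I_b$ we have $f_ig-(f_1-f_0)=O(\delta^2)$. Thus, for $|\lambda|\sigma\delta\le1$,

$$\log E_{f_i}e^{\lambda z_b}=n\int_{I_b}\{f_i(e^{\lambda\sigma g}-1)-\lambda\sigma(f_1-f_0)\}\le Cnr\,(|\lambda|\sigma\delta^2+\lambda^2\sigma^2\delta^2).$$

Since $nr\ge1$, we may take $\lambda=\pm1/\tau$. This gives $E_{f_i}e^{|z_b|/\tau}\le C$, with $C$ independent of $\tau$. For the Gaussian target, $z_b$ is normal with mean and variance $O(\tau^2)$, and the same bound holds. By Jensen's inequality, $E_{f_i}e^{|z_b|/a}\le C^{\tau/a}\le2$ for small $\tau$. This argument is symmetric in $f_0$ and $f_1$.

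The Rényi divergence in the restricted Poisson experiment is

$$\frac n{\sigma-1}\int_Af_0\{e^{\sigma g}-1-\sigma(e^g-1)\}=n\int_Af_0\Big\{\frac\sigma2g^2+\frac{\sigma(\sigma+1)}6g^3\Big\}+O(n\sigma^3\delta^4).$$

In the restricted Gaussian experiment it is

$$2\sigma n\int_Af_0(e^{g/2}-1)^2=n\int_Af_0\Big\{\frac\sigma2g^2+\frac\sigma4g^3\Big\}+O(n\sigma\delta^4).$$

The first minus the second equals

$$\frac{n\sigma(2\sigma-1)}{12}\int_Af_0g^3+O(n\sigma^3\delta^4).\tag{15}$$

Interchanging $f_0$ and $f_1$ changes the integral in (15) to its negative, up to $O(\delta^4)$. For small $\tau$ we may therefore assume that it has absolute value at least $\beta\delta^3/2$, with the sign which favors the target. Since $(2\sigma-1)/12\ge\sigma/8$, the target divergence exceeds the source divergence by at least

$$n\sigma^2\delta^3\Big(\frac\beta{16}-C\tau\Big)\ge\frac{\beta\tau^2}{32}\cdot\frac\delta r,$$

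once $\tau$ is fixed sufficiently small.

Let $e^{-\kappa}$ be the smaller of the two affinities. Theorem 2.2 gives $\delta/r\le C(\kappa/r)^{1/2}$, that is, $\kappa\ge c\delta^2/r$. □

## 6. Construction of local kernels

We begin with a one-dimensional form of the coupling of likelihood ratios used by Nussbaum (1996).

Let $\xi_1,\dots,\xi_k$ be i.i.d. with mean 0, variance 1 and $Ee^{3\theta_0|\xi_1|}\le A_0$, where $\theta_0>0$. Let $S=k^{-1/2}\sum\xi_i$ have distribution function $G$. With an independent uniform variable $U$, put

$$Z=\Phi^{-1}\big(G(S-)+U\{G(S)-G(S-)\}\big).$$

Then $Z$ is standard normal, and $S$ is almost surely a nondecreasing function of $Z$. The transport bound of Bobkov (2018) states that, for every $q\ge1$,

$$\|S-Z\|_q\le C_q\,(E|\xi_1|^{q+2})^{1/q}\,k^{-1/2}.\tag{16}$$

Write $\mathscr L_t$ for laws after an exponential tilt proportional to $e^{tS}$, with the transformation defining $Z$ kept fixed.

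**LEMMA 6.1.** *For every $\eta>0$ there is a $C=C(\eta,\theta_0,A_0)$ such that*

$$H^2(\mathscr L_t(Z),N(t,1))\le Ck^{-1}t^2e^{\eta t^2},\qquad|t|\le\theta_0k^{1/2}.$$

**PROOF.** Let $\chi$ be the cumulant function of $\xi_1$. Its second and third derivatives are bounded on $[-2\theta_0,2\theta_0]$. Since $S$ is a function of $Z$, the two laws have densities $e^v$ and $e^{v'}$ relative to $N(0,1)$, where

$$v=tS-k\chi(tk^{-1/2}),\qquad v'=tZ-t^2/2.$$

Let $q\ge2$ have conjugate exponent $q'$. By (16) and Taylor's formula,

$$\|v-v'\|_{2q}\le C_q(|t|+|t|^3)k^{-1/2},\qquad\|e^v\|_{q'}+\|e^{v'}\|_{q'}\le2e^{C(q'-1)t^2},$$

where the last $C$ does not depend on $q$. Now use

$$(e^{v/2}-e^{v'/2})^2\le(v-v')^2(e^v+e^{v'})$$

and Hölder's inequality. Choose $q$ so that $C(q'-1)\le\eta/2$, and absorb the factor $1+t^4$ into the exponential. □

We also use two bounds of Brown, Carter, Low and Zhang [(2004), Theorems 4 and 5 and relation (3.7)]. In both, $U$ is an independent uniform variable on $[-\frac12,\frac12)$ and $\mu$ is any real number.

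If $X$ is Poisson$(\lambda)$ and $Z=2\,\mathrm{sgn}(X+U)|X+U|^{1/2}$, then

$$H^2(\mathscr L(Z),N(\mu,1))\le C\{\lambda^{-1}+(2\lambda^{1/2}-\mu)^2\}.\tag{17}$$

Let $X$ be binomial$(m,\pi)$, and let $F_m$ be the distribution function of $X+U$ for $\pi=\frac12$. Then $Z=\Phi^{-1}(F_m(X+U))$ satisfies

$$H^2(\mathscr L(Z),N(\mu,1))\le C\big\{(\pi-\tfrac12)^2+m(\pi-\tfrac12)^4+(m^{1/2}(2\pi-1)-\mu)^2\big\}.\tag{18}$$

**PROOF OF PROPOSITION 2.4.** Choose $j_0$ with $r/2<2^{-j_0}\le r$, and call the dyadic intervals of that length *cells*. For a dyadic interval $I$ with halves $I',I''$, let $N_I$ be the number of points in $I$. Put $\lambda_I=n\int_If$ and $\pi_I=\lambda_{I'}/\lambda_I$. Write $y(I)$ for the increment of $y$ over $I$.

The observation (2) is equivalent, cell by cell, to the independent normal variables of variance 1

$$2(n/|I|)^{1/2}y(I)\quad(I\text{ a cell}),\qquad2(n/|I|)^{1/2}\{y(I')-y(I'')\}\quad(|I|\le2^{-j_0}).\tag{19}$$

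Denote their means by $\mu_I$ and $\beta_I$, respectively. Expanding the square root around the average of $f$ on $I$ gives

$$|\pi_I-\tfrac12|\le C|I|^\alpha,\qquad(\mu_I-2\lambda_I^{1/2})^2\le Cn|I|^{1+4\alpha},\qquad(\beta_I-\lambda_I^{1/2}(2\pi_I-1))^2\le Cn|I|^{1+4\alpha}.\tag{20}$$

We construct substitutes for the variables (19) from $N$.

*The first group.* If $\gamma^2nr>1$, apply the transformation in (17) to the count in each cell. The squared Hellinger error per cell is at most $C\{(nr)^{-1}+nr^{1+4\alpha}\}$.

Suppose instead that $\gamma^2nr\le1$. Put $\lambda_I^0=n\int_If_0\ge\varepsilon/2$ and $\lambda_I=\lambda_I^0e^\theta$, so that $|\theta|\le C\gamma$. Under $f_0$, the count $N_I$ is distributed as a sum of $\lceil\lambda_I^0\rceil$ i.i.d. Poisson variables with mean in $[\varepsilon/2,1]$. Passing to $f$ is the tilt $t=\theta(\lambda_I^0)^{1/2}$, which is bounded. Use $2(\lambda_I^0)^{1/2}+Z$, with $Z$ from Lemma 6.1. Since

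$$|2(\lambda_I^0)^{1/2}+t-2\lambda_I^{1/2}|\le C(\lambda_I^0)^{1/2}\theta^2\le C\gamma,$$

the squared error per cell is at most $C(\gamma^2+nr^{1+4\alpha})$.

The cells are independent. In both cases the squared error of the whole first group is therefore at most $C(\Gamma+nr^{4\alpha})$.

*The second group.* For each dyadic $I$ with $|I|\le2^{-j_0}$, use $\Phi^{-1}(F_{N_I}(N_{I'}+U))$, with a fresh $U$ placed in the cell containing $I$. The variables constructed at earlier levels determine the counts $N_I$ at the current level. Given those variables, the new ones are independent. By (18) and (20), their conditional squared errors are at most

$$\epsilon_I=C\big\{|I|^{2\alpha}+N_I|I|^{4\alpha}+(N_I^{1/2}-\lambda_I^{1/2})^2|I|^{2\alpha}+n|I|^{1+4\alpha}\big\}.$$

We have $\|N_I\|_2\le1+\lambda_I$ and $E(N_I^{1/2}-\lambda_I^{1/2})^4\le4$. For the latter, bound the fourth power by $(N_I-\lambda_I)^4/\lambda_I^2$ if $\lambda_I\ge1$, and by $(N_I-\lambda_I)^2$ otherwise. Hence

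$$\|\epsilon_I\|_2\le C(|I|^{2\alpha}+n|I|^{1+4\alpha}).$$

Let $R_j$ and $Q_j$ be the constructed and the target law of the variables preceding level $j$. Adding this level increases the squared Hellinger distance by at most

$$\int\sum_{|I|=2^{-j}}\epsilon_I\,(dR_j\,dQ_j)^{1/2}\le\sum_{|I|=2^{-j}}\|\epsilon_I\|_2\le C\big(2^{j(1-2\alpha)}+n2^{-4j\alpha}\big).$$

Summing over $j\ge j_0$ gives $C(r^{2\alpha-1}+nr^{4\alpha})$. The Hellinger distance for infinite sequences is the limit of that for their initial segments, so the asserted bound holds for the whole family (19).

*The two kernels.* Reconstruct the increments of $y$ in each cell from the Schauder series, taking them to be zero in a cell where the series fails to converge uniformly. This is the kernel from (1) to (2).

Conversely, each transformation above can be inverted to recover the count, and the inverses can be defined on the whole real line. Applied successively to (19), they produce consistent dyadic counts and hence a point configuration in each cell. Applied to the constructed variables, they return $N$ almost surely. Since $H$ does not increase under a measurable map, the same bound holds from (2) to (1). Both kernels act within cells, so they have range $r$. □

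## 7. Exponential families

**PROOF OF THEOREM 1.2.** *The lower bound.* Define the skewness of the first family by

$$s_p(\vartheta)=\psi'''(\theta(\vartheta))\,\theta'(\vartheta)^3,$$

and define $s_q$ likewise. Differentiating $\psi''(\theta)\theta'^2=1$ gives

$$\theta''/\theta'=-s_p/2.\tag{21}$$

Suppose that $s_p=s_q$ on $\Theta$. By (21), the derivatives of the two natural parameters are proportional. After rescaling the observations of one family, they are equal. Fix an interior point $\vartheta_0$. The cumulant functions of $p_{\vartheta_0}$ and $q_{\vartheta_0}$ then have the same second derivative near zero, so these laws are translates of each other. Tilting shows that the same translation works for every $\vartheta$, which is excluded. Hence $s_p(\vartheta)\ne s_q(\vartheta)$ at some interior point $\vartheta$.

Put $\theta=\theta(\vartheta)$ and $\Delta=\theta(\vartheta+u)-\theta(\vartheta)$. By Taylor's formula and (21),

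$$D_2(p_{\vartheta+u}\|p_\vartheta)=\psi(\theta+2\Delta)-2\psi(\theta+\Delta)+\psi(\theta)=u^2+\tfrac12s_p(\vartheta)u^3+O(u^4).$$

Take $u=\pm\tau k^{-1/2}$, with the sign of $s_q(\vartheta)-s_p(\vartheta)$. For small fixed $\tau$, the divergence of the target sample exceeds that of the source sample by at least $cnk^{-3/2}$.

Group the sites into boxes of side $3\ell$, with shorter sides allowed at the upper boundary. There are $B\le Cn/k$ boxes, and the output has a dependency graph of degree at most $3^d-1$. With $\sigma=2$, under either hypothesis,

$$\log Ee^{\lambda z_b}\le Ck(|\lambda|+\lambda^2)u^2\qquad\text{for }|\lambda u|\le c_0.$$

Taking $\lambda=\pm c_0/\tau$ and applying Jensen's inequality verifies (6) for small $\tau$. Theorem 2.2 now gives $nk^{-3/2}\le C(\kappa n/k)^{1/2}$, that is, $\kappa\ge cn/k^2$.

*The upper bound.* Partition the sites into $O(n/k)$ boxes whose sides are of order $\ell$ and at most $\ell$. Squared Hellinger distances are subadditive over independent boxes. It therefore suffices to convert $j$ observations from $p_\vartheta$ into $j$ observations from $q_\vartheta$ with squared error $C/j$. We may assume $j\ge2$.

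First let a center $\vartheta_0$ be given, and put $x=j^{1/2}(\vartheta-\vartheta_0)$. In either family, the sum standardized at $\vartheta_0$ is sufficient, and its tilt is $t=x+O(x^2j^{-1/2})$.

Transform the source sum into the variable $Z$ of Lemma 6.1. Transform $Z$ into a target sum by the inverse quantile map of the second family at $\vartheta_0$. Then draw the target sample from its conditional law given the sum. By Lemma 6.1 and the triangle inequality, the squared error is at most

$$C_\eta\,j^{-1}e^{\eta x^2}\tag{22}$$

for every $\eta>0$, provided $|\vartheta-\vartheta_0|$ is below a small constant. Otherwise $x^2\ge cj$, and (22) holds because $H^2\le2$.

To remove the center we use Nussbaum's exchange of two half samples. From the first half, form the moment estimator, project it onto $\Theta$ and round it to a grid of mesh $j^{-1/2}$. Chernoff's inequality and compactness of $\Theta$ give

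$$P_\vartheta(j^{1/2}|\hat\vartheta-\vartheta|>x)\le Ce^{-cx^2}\qquad\text{for all }x>0.$$

Convert the second half with center $\hat\vartheta$. Averaging (22) with $\eta$ small shows that the joint law is within squared distance $C/j$ of the law of an independent $p_\vartheta$-half and $q_\vartheta$-half. Under the latter law, the same argument converts the first half, with a center estimated from the second. The composition of the two kernels has squared error $C/j$ by the triangle inequality. □

## 8. Addendum on common randomness

**PROOF OF PROPOSITION 3.2.** By monotonicity assume $\eta<\frac14$ and $r=n^{-3/4-\eta}$. Put $|u|=1/(8nr)$, with $u<0$ for the Gaussian target and $u>0$ for the Poisson target. Let $f_0=1$ and $f_1=1+u\varphi$, where $\varphi$ is a fixed Lipschitz function with integral zero which equals 1 on $[0,\frac14]$. Since $u\to0$, both densities are in $\Sigma$ for large $n$.

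Choose $B\asymp nu^2$ intervals $I_b$ of length $1/(nu^2)$ whose $r$-neighborhoods are disjoint and lie in $(0,\frac14)$. On a subinterval of $[0,\frac14]$ of length $\lambda/(nu^2)$, the second moment of the likelihood ratio under $f_0$ is

$$e^\lambda\ \text{ in (1)},\qquad\exp\{\lambda(1-u/2+O(u^2))\}\ \text{ in (2)}.$$

We have $\lambda=1$ for $I_b$ and $\lambda=1+|u|/4$ for $I_b^r$. Let $\Lambda_b$ be the target likelihood ratio on $I_b$, and $\Lambda_b'$ the source likelihood ratio on $I_b^r$. Our choice of sign gives

$$E_0\Lambda_b^2\ge E_0\Lambda_b'^{\,2}+c|u|.\tag{23}$$

Put $g_b=\min(\Lambda_b,n^{\eta/2})$, and consider the statistics

$$G_1=\frac2B\sum_bg_b,\qquad G_0=-\frac1B\sum_bg_b^2.$$

Every fixed moment of $\Lambda_b$ under $f_0$ is bounded in $n$. Hence, in the target experiment,

$$E_1G_1+E_0G_0=E_0\Lambda_1^2-E_0(\Lambda_1-g_1)^2=E_0\Lambda_1^2-o(|u|).$$

For the output of any $T_v$, the same sum is at most $E_0\Lambda_1'^{\,2}$, by (3) and the inequality $2\Lambda_b'g_b-g_b^2\le\Lambda_b'^{\,2}$. In view of (23), for every $v$ there is an $i\in\{0,1\}$ such that the mean of $G_i$ under $f_i$ falls short of its target value by at least $c|u|$. One of the two indices has this property for a set of $v$ of probability at least $\frac12$.

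The variables $g_b$ are independent in the target experiment, and also for the output given $V=v$. In both cases

$$\operatorname{Var}G_i\le4n^{2\eta}/B=o(u^2),$$

since $Bu^2\asymp n^{4\eta}$. Consider the event that $G_i$ is more than $c|u|/2$ below its target mean. By Chebyshev's inequality it has target probability $o(1)$ and output probability at least $\frac12-o(1)$. □
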